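# Soft level confinement under a strong Gaussian perturbation: The exponent 5/2 and a new edge kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a strong Gaussian (Dyson Brownian) perturbation creates a spectral edge in a unitary ensemble with soft level confinement, the matrix size being sent to infinity first. For potentials growing as $\gamma\log^p|x|$ with $p\ge2$, up to a bounded slowly oscillating term, the levels build up a semicircle with sine statistics inside. At its end points the parametric statistics are of Airy type for $p<5/2$ and of sine type for $p>5/2$. At $p=5/2$ they are governed by a new kernel, built from Airy functions of complex argument, which is stationary but not reversible in the parameter. The same kernel describes the edge of a GUE matrix perturbed by a Cauchy matrix of width proportional to $N^{-2/3}$.

---

Unitary invariant ensembles fall into two families according to the growth of the potential. Under strong confinement the level spacing vanishes as the matrix size $N$ grows, and the local statistics are universal. Under soft confinement the levels stay a finite distance apart even at $N=\infty$. They spread over the whole real line, and their correlations remember the potential [1,2]. The log-squared potential is the best known example, owing to its connection with critical level statistics [3].

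The response of a spectrum to a Gaussian perturbation has been studied along two lines.

(i) The unperturbed matrix may be random. Kanzieper [4] expressed the parametric density correlator exactly through the unperturbed kernel. He observed that for soft confinement it has a large-$N$ limit at fixed perturbation strength, and that this limit should not be expected to be universal. Contour integral formulas were later given by Claeys, Kuijlaars and Wang [5], and scaling limits under strong confinement were obtained in Ref. [6]. A different parametrization of the log-squared model is reviewed in Ref. [7].

(ii) The unperturbed matrix may be deterministic. Sine and Airy limits are then known under broad conditions [8]. Recently Assiotis and Li [9] proved relaxation to the extended sine process at the origin, starting from symmetric infinite configurations with power-law counting function. Outliers approaching an edge produce the Baik–Ben Arous–Péché (BBP) transition [10] and the Airy processes with wanderers [11], whose parameters are prescribed numbers.

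As far as we know, it has not been asked what becomes of Kanzieper's soft limit when the perturbation is strong. A Gaussian perturbation favors a semicircle, whereas the unperturbed spectrum has no edge at any energy. Does an edge appear? The answer given below goes beyond the works above in three respects. (i) For an explicit class of soft potentials, the $N=\infty$ kernel is found in closed form up to a controlled error. (ii) For the potentials in this class with logarithmic growth $\log^p|x|$, $p\ge2$, every local limit on the semicircle is identified, end points included, and the edge disappears at a sharp threshold. (iii) At the threshold the edge is fed by infinitely many random outliers, yet the averaged process is determinantal, with an explicit kernel.

We first fix the model. Let $\mathbf H_0$ be an $N\times N$ Hermitian matrix with density proportional to $\exp\{-\operatorname{Tr}v(\mathbf H_0)\}$, and let

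$$\mathbf H(t)=\mathbf H_0+\mathbf B(t).\tag{1}$$

Here $\mathbf B$ is an independent Hermitian Brownian motion, with density proportional to $\exp\{-\operatorname{Tr}\mathbf B^2/2t\}$ at time $t$. At a single value $t=\phi^2/2$ this is the model of Ref. [4]. The joint correlation functions of the levels at positive times are determinants of an extended kernel $K_N(s,x;s',x')$.

Call a bounded measurable function $b$ *slowly oscillating* if $b(x)-b(x')\to0$ as $|x|\to\infty$ and $x'/x\to1$. Call $v$ *admissible* if

$$v(x)=\log|E(x)|^2+b(x),\qquad E(z)=\prod_{k=1}^\infty\Big(1-\frac{iz}{a_k}\Big),\tag{2}$$

with $b$ bounded and slowly oscillating, $a_k>0$, and $\sum a_k^{-1}<\infty$.

Write $g_s(x)=(2\pi s)^{-1/2}e^{-x^2/2s}$ and $z^+=\operatorname{Re}z+i|\operatorname{Im}z|$. We use two simple, piecewise smooth contours. The contour $\Gamma$ runs from $-\infty$ to $+\infty$ in the open upper half-plane and ends in horizontal half-lines. The contour $\Sigma$ is symmetric under conjugation, is oriented upwards, and ends in rays of direction $\pm\pi/2$ or $\pm\pi/3$. It crosses the real axis once and $\Gamma$ once, at a point $w_*$, in both cases at nonzero angles.

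**Theorem 1.** *Let $v$ be admissible and $s,s'>0$. As $N\to\infty$, the kernel $K_N$ converges, locally uniformly in $x,x'$, to*

$$\begin{aligned}K={}&\frac{1}{2\pi^2\sqrt{ss'}}\operatorname{Re}\int_\Gamma dw\int_\Sigma dz\;e^{\frac{(z-x)^2}{2s}-\frac{(w-x')^2}{2s'}}\Big[\frac{E(z)}{E(w)(z-w)}+D(z,w)\Big]\\&+\frac1{2\pi i\sqrt{ss'}}\int_{\bar w_*}^{w_*}e^{\frac{(z-x)^2}{2s}-\frac{(z-x')^2}{2s'}}dz-\mathbf 1_{s<s'}\,g_{s'-s}(x'-x).\end{aligned}\tag{3}$$

*With $C$ depending only on $\sup|b|$, the function $D$ satisfies*

$$|D(z,w)|\le\frac{C\,\epsilon(w)\,|E(z^+)|}{|E(w)|\sqrt{|\operatorname{Im}z|\operatorname{Im}w}},\qquad \epsilon(w)^2=\inf_{q\in\mathbb R}\frac{\operatorname{Im}w}{\pi}\int\frac{|e^{-b(u)}-q|^2}{|u-w|^2}\,du.\tag{4}$$

In particular $\epsilon$ is bounded, and $D=0$ when $b$ is constant.

The strong perturbation limit involves only two numbers,

$$n=\sum_k\frac{r^2}{r^2+a_k^2},\qquad m=\sum_k\frac{ra_k}{r^2+a_k^2},\tag{5}$$

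evaluated at the unique $r=r(t)>0$ for which $r^2=tn$. This $r$ exists for large $t$, and $r,n\to\infty$ as $t\to\infty$.

The role of $n$ and $m$ can be understood from a heuristic picture, which the proofs do not use. About $n$ unperturbed levels lie in $(-r,r)$, and by time $t$ they have merged into a semicircle of radius $2r$. The others are outliers, with initial density $m/\pi r$ near $r$. An outlier interacts with the edge if it started in the BBP window $|x/r-1|\lesssim n^{-1/3}$. This window holds about $m/n^{1/3}$ levels.

We say that $K$ *converges* in scaled variables $(\tau,\xi)$ if it does so for fixed $\tau,\tau'$, locally uniformly in $\xi,\xi'$, after multiplication by $dx/d\xi$ and by a gauge factor $F(\tau,\xi)/F(\tau',\xi')$. By Hadamard's inequality, the scaled level configurations at finitely many values of $\tau$ then converge jointly in law. Put $\mathrm{Ai}_+=\mathrm{Ai}+i\,\mathrm{Bi}$.

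**Theorem 2.** *(a) Let $v$ be admissible, and let $t\to\infty$ along a sequence on which $m/n^{1/3}\to\kappa\in[0,\infty)$. In the variables*

$$s=t\,(1+2\tau n^{-1/3}),\qquad x=2\sqrt{ns}+rn^{-2/3}\xi,\tag{6}$$

*the kernel $K$ converges to*

$$\boxed{\;\mathcal K_\kappa(\tau,\xi;\tau',\xi')=\mathcal K_0(\tau,\xi;\tau',\xi')+\operatorname{Im}\int_0^\kappa e^{-ik(\tau-\tau')}\,\mathrm{Ai}(\xi+ik)\,\mathrm{Ai}_+(\xi'+ik)\,dk.\;}\tag{7}$$

*Here $\mathcal K_0$ is the extended Airy kernel,*

$$\mathcal K_0=\Big(\int_0^\infty-\mathbf 1_{\tau<\tau'}\int_{-\infty}^\infty\Big)e^{-k(\tau-\tau')}\,\mathrm{Ai}(\xi+k)\,\mathrm{Ai}(\xi'+k)\,dk.\tag{8}$$

*(b) Let $\mathbf H_0$ instead have the Cauchy density proportional to $\det(a^2+\mathbf H_0^2)^{-N}$, with $a=\kappa N^{-2/3}$ and $\kappa>0$. Put $r=1$, $n=N/(1+a^2)$ and $t=1/n$. Then $K_N$ converges to $\mathcal K_\kappa$ in the variables (6) as $N\to\infty$.*

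**Theorem 3.** *Let $v$ be admissible. Let $t\to\infty$ along a sequence, with energies $|x_0|\le2r$ such that*

$$m/n\to0,\qquad n^{2/3}(2-|x_0|/r)+m/n^{1/3}\to\infty .$$

*For large $t$, the equation $z+t\sum_k(z+ia_k)^{-1}=x_0$ has exactly one root $z_*$ in the upper half-plane. Put $\Delta=t/\operatorname{Im}z_*$ and $\dot x_0=(x_0-\operatorname{Re}z_*)/t$. In the variables*

$$s=t+2\Delta^2\tau,\qquad x=x_0+\dot x_0(s-t)+\Delta\xi,\tag{9}$$

*the kernel $K$ converges to the extended sine kernel*

$$\frac1\pi\Big(\int_0^1-\mathbf 1_{\tau<\tau'}\int_0^\infty\Big)e^{k^2(\tau-\tau')}\cos k(\xi-\xi')\,dk.\tag{10}$$

*The local level density is*

$$\frac1{\pi\Delta}\sim\frac n{2\pi r}\Big|\operatorname{Im}\sqrt{(x_0/r+im/n)^2-4}\,\Big|.\tag{11}$$

Away from $\pm2r$, Eq. (11) is the semicircle of mass $n$. If $m/n\to0$, every sequence of energies in $[-2r,2r]$ has a subsequence to which Theorem 2(a) or Theorem 3 applies, after a shift of $\xi$ or a reflection. The two theorems therefore list all local limits on this interval.

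As an illustration, we specialize to powers of the logarithm.

**Corollary.** *Let $v(x)=\gamma\log^p(1+|x|)+b(x)$, with $\gamma>0$, $p\ge2$, and $b$ bounded and slowly oscillating. Then $v$ is admissible, $m/n\to0$, and as $t\to\infty$*

$$\frac m{n^{1/3}}\to\begin{cases}0,&2\le p<5/2,\\[2pt] \dfrac{3\pi}4\Big(\dfrac{5\gamma}4\Big)^{2/3},&p=5/2,\\[4pt] \infty,&p>5/2.\end{cases}\tag{12}$$

*At $x_0=2r$ the limiting kernel is, respectively, the extended Airy kernel, the kernel (7), and the extended sine kernel.*

In suitable energy units, the potential of Ref. [1] belongs to the case $p=2$. The perturbation thus gives that model a true Airy edge, although infinitely many levels remain outside it.

The critical process has the following properties.

**Proposition.** *Let $\kappa>0$, and put $A(\xi)=\mathrm{Ai}(\xi+i\kappa)$ and $A_+(\xi)=\mathrm{Ai}_+(\xi+i\kappa)$.*

*(a) The process is stationary in $\tau$. At equal times its kernel is*

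$$\operatorname{Re}\frac{A(\xi)A_+'(\xi')-A'(\xi)A_+(\xi')}{\xi-\xi'}.\tag{13}$$

*(b) Its density is the Airy density $\rho_0$ broadened by a Lorentzian,*

$$\rho_\kappa(\xi)=\frac\kappa\pi\int\frac{\rho_0(u)\,du}{(\xi-u)^2+\kappa^2}.\tag{14}$$

*In particular, $\rho_\kappa(\xi)\sim\kappa/(2\pi\sqrt\xi)$ as $\xi\to+\infty$.*

*(c) Put $\Pi=AA_+$, and let $\vartheta$ be a continuous argument of $A/A_+$. As $d\to\infty$, the connected density correlator between $(0,\xi)$ and $(d,\xi')$ is*

$$R^{(c)}=\frac{\operatorname{Re}[\Pi(\xi)\Pi(\xi')]+|\Pi(\xi)\Pi(\xi')|\cos\big(2\kappa d+\vartheta(\xi)-\vartheta(\xi')\big)}{2d^2}+O(d^{-3}).\tag{15}$$

*The function $\Pi$ has no zeros, $\vartheta$ is strictly decreasing, and the process is not reversible.*

The parametric correlator thus contains a wave of period $\pi/\kappa$ in $d$, which travels from the outliers into the bulk. Neither the Airy nor the sine process has such a term. That Cauchy disorder shifts the energy into the complex plane is the mechanism of the Lloyd model [12], and Eq. (14) is an instance of it.

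We now give the proofs. Below, $c$ and $C$ denote positive constants.

*Proof of Theorem 1.* Let $P_j$ be the orthonormal polynomials of $L^2(e^{-v})$, and let $\|\cdot\|_v$ be the norm of this space. The Eynard–Mehta theorem [13], used as in Refs. [4,5], gives

$$K_N=\sum_{j<N}\int g_s(\sigma)P_j(x+i\sigma)\,d\sigma\int g_{s'}(x'-u)P_j(u)e^{-v(u)}du-\mathbf 1_{s<s'}\,g_{s'-s}(x'-x).\tag{16}$$

The $\sigma$-integral is real and equals $(i\sqrt{2\pi s})^{-1}\int_\Sigma e^{(z-x)^2/2s}P_j(z)\,dz$. By Cauchy's formula,

$$g_{s'}(x'-u)=-\frac1\pi\operatorname{Im}\int_\Gamma \frac{g_{s'}(x'-w)}{w-u}\,dw .$$

Hence the sum in (16) equals the first line of (3) with the square bracket replaced by $T_N(z,w)$. Here $T_N(\cdot,w)$ is the orthogonal projection of $u\mapsto(w-u)^{-1}$ onto the polynomials of degree less than $N$.

Let $E_N$ be the product of the first $N$ factors of $E$. Let $D_N(\cdot,w)$ be the same projection of $E_N(u)/[E_N(w)(w-u)]$. The two projected functions differ by a polynomial of degree less than $N$, so

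$$T_N(z,w)=\frac{E_N(z)}{E_N(w)(z-w)}+D_N(z,w)+\frac1{w-z}.\tag{17}$$

In the contribution of the last term, write $\operatorname{Re}\int_\Gamma\int_\Sigma=\frac12(\int_\Gamma-\int_{\bar\Gamma})\int_\Sigma$. The $w$-integral has a residue exactly when $z$ lies between $\bar\Gamma$ and $\Gamma$. This produces the single integral in (3).

To estimate $D_N$ we adapt Szegő's comparison with reciprocal-polynomial weights [14]. Each factor of $E$ has modulus at least one in the closed upper half-plane. Therefore $1\le|E_N|\le|E|$ there, and $P/E$ belongs to the Hardy space $H^2$ for every polynomial $P$. The evaluation bound in $H^2$, applied to $P$ and to $\overline{P(\bar z)}$, gives

$$|P(z)|\le C\|P\|_v\,|E(z^+)|\,|\operatorname{Im}z|^{-1/2}.\tag{18}$$

Moreover, $\int P(u)\,du/[E(u)(\bar w-u)]=0$. This says that $e^{b(u)}E(u)/(w-u)$ is orthogonal to all polynomials in $L^2(e^{-v})$. For every real $q$, we therefore have

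$$\|D_N(\cdot,w)\|_v\le\Big\|\frac1{w-u}\Big[\frac{E_N(u)}{E_N(w)}-q\,e^{b(u)}\frac{E(u)}{E(w)}\Big]\Big\|_v.\tag{19}$$

Taking $q=0$ gives $\|D_N\|_v\le C(\operatorname{Im}w)^{-1/2}$ for all $N$.

As $N\to\infty$, the function $E_N(u)/[E_N(w)(w-u)]$ converges in $L^2(e^{-v})$ by dominated convergence. So does its projection $D_N$. By (18), $D_N$ converges at nonreal $z$ to a function $D$. Letting $N\to\infty$ in (19), optimizing over $q$ and using (18) gives (4).

Finally,

$$|E_N(z)|\le|E(z^+)|\le E(i|z|)\le e^{C|z|},$$

and both $|z-w|^{-1}$ and $|\operatorname{Im}z|^{-1/2}$ are locally integrable on $\Sigma\times\Gamma$. Dominated convergence yields (3). ∎

*Rescaling.* Fix $t$, an energy $x_0$, a real center $z_0$ and a length $\ell>0$. Put $z=z_0+\ell Z$, $w=z_0+\ell W$, $w_*=z_0+\ell W_*$, and

$$\hat\tau=\frac{\ell^2}2\Big(\frac1t-\frac1s\Big),\qquad X=\ell\Big(\frac{x-z_0}s-\frac{x_0-z_0}t\Big),\qquad\mathcal F(z)=E(z)\,e^{(z-x_0)^2/2t}.$$

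Then $(z-x)^2/2s=(z-x_0)^2/2t-\hat\tau Z^2-XZ$, up to a term independent of $Z$. For $s<s'$, the function $g_{s'-s}(x'-x)$ equals the single integral in (3) taken over a whole vertical line. Thus, up to a gauge factor, $\sqrt{ss'}K/\ell$ equals

$$\begin{aligned}&\frac1{2\pi^2}\operatorname{Re}\iint e^{-\hat\tau Z^2-XZ+\hat\tau'W^2+X'W}\Big[\frac{\mathcal F(z)}{\mathcal F(w)(Z-W)}+\hat D\Big]dZ\,dW\\&\quad+\frac1{2\pi i}\int_{\bar W_*}^{W_*}e^{(\hat\tau'-\hat\tau)Z^2+(X'-X)Z}dZ-\mathbf 1_{\hat\tau<\hat\tau'}\,g_{2(\hat\tau'-\hat\tau)}(X'-X),\end{aligned}\tag{20}$$

where

$$|\hat D|\le \frac{C\epsilon(w)\,|\mathcal F(z^+)/\mathcal F(w)|}{\sqrt{|\operatorname{Im}Z|\operatorname{Im}W}} .$$

Since $|\mathcal F(z)|\le|\mathcal F(z^+)|$, we need estimates only on $\Gamma$ and on the upper half $\Sigma^+$ of $\Sigma$. The use of crossing contours, with the sine kernel arising as a residue, follows Johansson [15].

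*The phase function.* Put $y=x_0/r$, $\alpha_k=a_k/r$ and $S(\zeta)=\log\mathcal F(r\zeta)$. Since $r^2=tn$,

$$S'(\zeta)=n\Big(\zeta-y+\frac1\zeta\Big)+\psi(\zeta),\qquad\psi(\zeta)=\sum_k\frac{\alpha_k}{1+\alpha_k^2}\,\frac{\alpha_k\zeta-i}{\zeta(\zeta+i\alpha_k)}.\tag{21}$$

In the sector $-\pi/4\le\arg\zeta\le\pi$ we have $|\zeta+i\alpha_k|\ge c(|\zeta|+\alpha_k)$. Hence

$$\psi(1)=-im,\qquad|\psi(\zeta)|\le C_\delta\,m\quad\text{in this sector, for }|\zeta|\ge\delta.\tag{22}$$

This is all we need to know about the $a_k$, which is why no regularity of their distribution is assumed.

By reflection we may take $y\ge0$. Put $\mu=y-2+im/n$. After passing to subsequences, there are three cases:

- **A** (Theorem 2): $y=2$. Put $h=n^{-1/3}$.
- **B** (Theorem 3): $y\to2$, and $\mu/|\mu|\to e^{2i\theta}$ with $\pi/4\le\theta\le\pi/2$. Put $h=|\mu|^{1/2}$.
- **C** (Theorem 3): $y\to2\cos\theta$ with $0<\theta\le\pi/2$. Put $h=1$.

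Let $M=nh^3$. Then $M=1$ in case A, while $M\to\infty$ in cases B and C.

*Contours in cases A and B.* Here $h\to0$ and $|\mu|\le Ch^2$. Put $\zeta=1+hV$. Equations (21) and (22), with Cauchy's estimate for $\psi'$, give

$$M^{-1}\,dS/dV\to V^2-\Lambda\quad\text{locally uniformly in }V,\tag{23}$$

where $\Lambda=i\kappa$ in case A and $\Lambda=e^{2i\theta}$ in case B. In case A put $V_*=i$. In case B let $V_*\to e^{i\theta}$ be the zero of $dS/dV$ provided by Hurwitz's theorem. Write $\zeta_*=1+hV_*$ and $U=V-V_*$.

In the $U$-plane, the contour $\Sigma^+$ consists of two pieces leaving $U=0$:

- the ray of direction $\pi/3$;
- the segment of direction $-5\pi/6$ that ends on the real $\zeta$-axis.

The contour $\Gamma$ also consists of two pieces leaving $U=0$:

- the segment of direction $-\pi/6$ and length $1$, continued horizontally to the right;
- the segment of direction $2\pi/3$ and length $2/h$, continued horizontally to the left.

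On $\Gamma$ we have $\operatorname{Im}V\ge1/6$ for small $h$.

Define $f$ by $f(1)=0$ and $f'(\zeta)=(\zeta-1)^2/\zeta$. Along the paths

$$\zeta=1+\varrho e^{i\pi/3},\qquad 1+\varrho,\qquad 1+\varrho e^{2\pi i/3}\ \ (\varrho\le2),\qquad i\sqrt3-\varrho,$$

the derivative of $\operatorname{Re}f$ with respect to $\varrho\ge0$ equals, respectively,

$$-\frac{\varrho^2(1+\varrho/2)}{|\zeta|^2},\qquad\frac{\varrho^2}{1+\varrho},\qquad\frac{\varrho^2(1-\varrho/2)}{|\zeta|^2},\qquad2+\varrho+\frac{\varrho}{|\zeta|^2}.$$

The fourth path starts where the third ends. So $\mp\operatorname{Re}f\ge c|\zeta-1|^2\min(|\zeta-1|,1)$, with the upper sign on the first path and the lower sign on the others.

Apart from pieces with bounded $U$, our contours are these paths translated by $O(h)$. Since $|f'|\le C|\zeta-1|^2$, the translation changes $nf$ by $O(M(1+|U|^2))$. The remaining part of $S'$ is $n(2-y)+\psi=O(nh^2)$, and it contributes $O(M|U|)$. Therefore

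$$\mp\operatorname{Re}[S(\zeta)-S(\zeta_*)]\ge M\big[c|U|^2\min(|U|,h^{-1})-C(1+|U|^2)\big],\tag{24}$$

with the upper sign on $\Sigma^+$ and the lower sign on $\Gamma$. For any $L$, the right side exceeds $LM|U|^2$ once $|U|$ is large and $h$ is small.

*Proof of Theorem 2.* Take $z_0=r$ and $\ell=rh$, so that $Z=V$ and $W_*=i$. Substituting (6) gives $\hat\tau\to\tau$ and $X\to\xi-\tau^2$.

For fixed $W$, the Poisson measure at $w=r(1+hW)$ concentrates on $|u/r-1|\le\sqrt h$. Since $b$ is bounded and slowly oscillating, $\epsilon(w)\to0$. By (23) and (24), the integrand of (20) is bounded by

$$Ce^{-|Z|^2-|W|^2}\big(|Z-W|^{-1}+|\operatorname{Im}Z|^{-1/2}\big).$$

Thus (20) converges to

$$\mathcal J_\kappa=\frac1{2\pi^2}\operatorname{Re}\iint\frac{e^{G(Z)-\tilde G(W)-i\kappa(Z-W)}}{Z-W}dZ\,dW+\frac1{2\pi i}\int_{-i}^ie^{G(Z)-\tilde G(Z)}dZ-\mathbf 1_{\tau<\tau'}\,g_{2(\tau'-\tau)}(X'-X).$$

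Now $X=\xi-\tau^2$, and $\Gamma$ runs from $e^{2\pi i/3}\infty$ to $+\infty$. The exponent is

$$G(Z)=\tfrac13Z^3-\tau Z^2-XZ=\tfrac13(Z-\tau)^3-\xi(Z-\tau)+\big(\tfrac13\tau^3-\xi\tau\big),$$

and $\tilde G$ is its primed counterpart. The last bracket is a gauge term, which we remove from $\mathcal J_\kappa$.

Differentiation in $\kappa$ cancels the denominator $Z-W$. The standard contour integrals

$$\int_\Sigma e^{Z^3/3-\lambda Z}dZ=2\pi i\,\mathrm{Ai}(\lambda),\qquad\int_\Gamma e^{-W^3/3+\lambda W}dW=-i\pi\,\mathrm{Ai}_+(\lambda)$$

then give

$$\partial_\kappa\mathcal J_\kappa=\operatorname{Im}\big[e^{-i\kappa(\tau-\tau')}\mathrm{Ai}(\xi+i\kappa)\,\mathrm{Ai}_+(\xi'+i\kappa)\big].$$

It remains to identify $\mathcal J_0$. At $\kappa=0$ the first term is $(2\pi i)^{-2}\int_\Sigma(\int_{\bar\Gamma}-\int_\Gamma)$ of the same integrand. Deform $\bar\Gamma-\Gamma$ into a contour from $e^{-2\pi i/3}\infty$ to $e^{2\pi i/3}\infty$ on which $\operatorname{Re}W<\inf_\Sigma\operatorname{Re}Z$. The residue at $W=Z$ cancels the second term of $\mathcal J_0$. Writing $(Z-W)^{-1}=\int_0^\infty e^{-k(Z-W)}dk$ gives the first integral in (8).

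For $d=\tau'-\tau>0$, the third term of $\mathcal J_0$ becomes, after the gauge change,

$$-\frac1{\sqrt{4\pi d}}\exp\Big\{-\frac{(\xi-\xi')^2}{4d}-\frac{d(\xi+\xi')}2+\frac{d^3}{12}\Big\}.$$

By a known identity [16], this equals $-\int_{\mathbb R}e^{kd}\mathrm{Ai}(\xi+k)\mathrm{Ai}(\xi'+k)\,dk$. Hence $\mathcal J_0=\mathcal K_0$, and (a) follows.

For (b), take $E=E_N=(1-iz/a)^N$ and $b=0$. Equation (19) with $q=1$ gives $D_N=0$, so (3) is exact at finite $N$. In (5) we have $m=na$, whence $m/n^{1/3}\to\kappa$. The estimates above depend on $E$ only through (21) and (22), and they apply unchanged. ∎

*Proof of Theorem 3.* A root $z_*$ is a fixed point of $z\mapsto x_0-t\sum(z+ia_k)^{-1}$. This map sends the upper half-plane into itself and is not the identity, so by the Schwarz lemma there is at most one root. The roots are the points $r\zeta$ with $S'(\zeta)=0$. We show that in cases B and C there is such a point $\zeta_*$, and that contours through it satisfy

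$$\mp\operatorname{Re}[S(\zeta)-S(\zeta_*)]\ge cM|U|^2,\qquad U=(\zeta-\zeta_*)/h.\tag{25}$$

In case B, Eq. (24) covers large $U$. For bounded $U$, Eq. (23) gives

$$\frac{S(\zeta)-S(\zeta_*)}{MU^2}\to e^{i\theta}+\frac U3$$

uniformly. In the direction $\varphi$, the real part of $U^2(e^{i\theta}+U/3)$ is $|U|^2[\cos(\theta+2\varphi)+\frac13|U|\cos3\varphi]$. The bracket is strictly negative for $\varphi=\pi/3,-5\pi/6$, and strictly positive for $\varphi=2\pi/3,-\pi/6$. On the right horizontal piece the limiting real part keeps increasing. Indeed, there $\operatorname{Re}V>\cos\theta$ and $0<\operatorname{Im}V<\sin\theta$, so that $\operatorname{Re}(V^2-e^{2i\theta})>0$. This proves (25).

In case C, put $f_\theta(\zeta)=\frac12(\zeta-2\cos\theta)^2+\log\zeta$. By (22), $S'/n-f_\theta'\to0$ uniformly on the part of the sector with $|\zeta|\ge\delta$. So $S'$ has a zero $\zeta_*\to e^{i\theta}$.

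Consider first the vertical half-line $\zeta=\cos\theta+i\sigma$, $\sigma\ge0$. Consider also the unit arc from $-e^{-i\theta}$ to $e^{i\theta}$, continued horizontally in both directions. On these curves:

- along the vertical half-line, $\partial_\sigma\operatorname{Re}f_\theta=\sigma(|\zeta|^{-2}-1)$;
- on the arc, $\operatorname{Re}f_\theta(e^{i\varphi})=(\cos\varphi-\cos\theta)^2+\text{const}$;
- on the horizontal parts, $\operatorname{Re}f_\theta''=1-\operatorname{Re}\zeta^{-2}\ge c$, while $f_\theta'(e^{i\theta})=0$ and $f_\theta'(-e^{-i\theta})=-4\cos\theta\le0$.

Hence $\mp\operatorname{Re}[f_\theta(\zeta)-f_\theta(e^{i\theta})]\ge c|\zeta-e^{i\theta}|^2$ on the two curves. Take for $\Sigma$ the vertical line through $\zeta_*$, and for $\Gamma$ the second curve translated by $\zeta_*-e^{i\theta}$.

Near $\zeta_*$, Eq. (25) follows from the uniform convergence of $[S(\zeta)-S(\zeta_*)]/(nU^2)$. Elsewhere in $|\zeta|\ge\delta$, it follows because the error in $\operatorname{Re}S/n$ is $o(1)(1+|\zeta|)$. For $|\zeta|<\delta$, the bound $|E(r\zeta)|\le E(ir\delta)$ gives

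$$\operatorname{Re}[S(\zeta)-S(\zeta_*)]\le n\,(\log\delta+C+o(1)),$$

with $C$ independent of $\delta$. This suffices for a small fixed $\delta$.

In both cases, now choose $z_0+i\ell=z_*=r\zeta_*$. Then $W_*=i$ and $\ell\asymp rh$. By (25), the integrand of (20) is at most

$$Ce^{-cM(|Z^+-i|^2+|W-i|^2)}\big(|Z-W|^{-1}+|\operatorname{Im}Z|^{-1/2}\big).$$

Since $M\to\infty$, the double integral tends to zero.

Substituting (9) gives $\hat\tau=\tau t/s$ and $X=\xi t/s$. Moreover $s/t-1=2\tau t/\ell^2=O(1/nh^2)\to0$. The two remaining terms of (20) therefore converge to (10).

Finally, $\Delta^{-1}=(n/r)\operatorname{Im}\zeta_*\sim(n/r)\,h\sin\theta$, which is (11). ∎

*Proof of the Corollary.* Use the variable $u=\log|x|$, and put $\mathcal L(u)=\log(1+e^{2u})$. Then $\mathcal L''=\operatorname{sech}^2$ is even, decays exponentially, and has integral $2$. By Taylor's formula, for $\beta\ge0$ and $u\to\infty$,

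$$\mathcal L''*u_+^\beta=2u^\beta+\sum_{1\le j\le\beta/2}c_{j,\beta}\,u^{\beta-2j}+o(1).$$

Solving a triangular system, we find

$$Y(u)=\tfrac\gamma2u_+^p+\sum_{1\le j\le p/2}c_j\,u_+^{p-2j}\qquad\text{with}\qquad\mathcal L''*Y=\gamma u^p+o(1).$$

Let $\nu$ be continuous and nondecreasing, zero for $u\le0$, and equal to $Y'$ for large $u$. Then $\mathcal L'*\nu=\gamma u^p+\text{const}+o(1)$.

Define $\log a_k$ as the first point at which $\nu=k-\frac12$. Then $\log a_k\asymp k^{1/(p-1)}$, so $\sum a_k^{-1}<\infty$. The counting function of the points $\log a_k$ is $\lfloor\nu+\frac12\rfloor$. Write it as $\nu+\Theta'$, with $\Theta=0$ for $u\le0$.

The function $\Theta$ is bounded. Indeed, in the variable $\nu$ it is the integral of a mean-zero sawtooth against $1/\nu'$, and $1/\nu'$ is eventually bounded and monotone because $p\ge2$. Consequently

$$\log|E(e^u)|^2=\sum_k\mathcal L(u-\log a_k)=\mathcal L'*\nu+\mathcal L''*\Theta .$$

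The last term is bounded and Lipschitz in $u$, hence slowly oscillating in $x$. So $v$ is admissible.

With $u=\log r$, Eq. (5) becomes

$$n=\tfrac12\mathcal L''*(\nu+\Theta')\sim\tfrac{\gamma p}2\,u^{p-1},$$

$$m=\tfrac12\operatorname{sech}'*(\nu+\Theta')=\tfrac\pi4\gamma p(p-1)\,u^{p-2}(1+o(1))+O(1).$$

These give $m/n\to0$ and (12). Theorems 2 and 3 complete the proof. ∎

*Proof of the Proposition.* (a) The kernel (7) depends on $\tau,\tau'$ only through their difference. By the Airy equation, the $\kappa$-derivative of (13) is $\operatorname{Im}[A(\xi)A_+(\xi')]$. At $\kappa=0$, Eq. (13) is the Airy kernel. Hence (13) agrees with (7) at equal times.

(b) On the diagonal, Eq. (13) gives $\rho_\kappa(\xi)=\operatorname{Re}\mathcal M(\xi+i\kappa)$, where

$$\mathcal M(\lambda)=\mathrm{Ai}'(\lambda)\mathrm{Ai}_+'(\lambda)-\lambda\,\mathrm{Ai}(\lambda)\mathrm{Ai}_+(\lambda).$$

We have $\mathrm{Ai}_+(\lambda)=2e^{i\pi/3}\mathrm{Ai}(e^{-2\pi i/3}\lambda)$. The exponential factors in the Airy asymptotics therefore cancel in $\mathcal M$, and $\mathcal M=O(1+|\lambda|^{1/2})$ in the closed upper half-plane. Thus $\operatorname{Re}\mathcal M$ is the Poisson integral of its boundary values $\rho_0$, which is (14). The tail follows from $\rho_0(u)\sim\sqrt{|u|}/\pi$ as $u\to-\infty$ and the rapid decay of $\rho_0$ as $u\to+\infty$.

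(c) Integrate by parts twice in (7) and (8). The leading boundary terms at $k=0$ cancel. For $d=\tau-\tau'\to\pm\infty$ this leaves

$$\mathcal K_\kappa=d^{-1}\operatorname{Re}\big[e^{-i\kappa d}A(\xi)A_+(\xi')\big]+O(d^{-2}).$$

Inserting this into $R^{(c)}=-\mathcal K_\kappa(0,\xi;d,\xi')\,\mathcal K_\kappa(d,\xi';0,\xi)$ gives (15).

Both $A$ and $A_+$ solve $\chi''=(\xi+i\kappa)\chi$, so that $(\operatorname{Im}\chi'\bar\chi)'=\kappa|\chi|^2$. The function $A$ decays with its derivative at $+\infty$, and $A_+$ does so at $-\infty$. Hence

$$\operatorname{Im}A'\bar A=-\kappa\int_\xi^\infty|A|^2<0,\qquad\operatorname{Im}A_+'\bar A_+=\kappa\int_{-\infty}^\xi|A_+|^2>0.$$

So neither function vanishes, and $\vartheta'<0$. Reversibility would make (15) symmetric in $\xi$ and $\xi'$. This fails whenever $\vartheta(\xi)-\vartheta(\xi')\notin\pi\mathbb Z$. ∎

To conclude, a strong Gaussian perturbation restores universality to admissible softly confined ensembles with $m/n\to0$. On the whole interval $[-2r,2r]$, the scaled statistics remember the potential only through the limit of $m/n^{1/3}$. For powers of the logarithm with $p\ge2$, this places the disappearance of the edge at $p=5/2$, where the sine and Airy kernels give way to the irreversible family (7). Our results concern finitely many nearby values of a Brownian parameter in the unitary class. They do not cover the outliers beyond the edge window, and the Corollary does not cover $1<p<2$. Part (b) of Theorem 2 suggests that the kernel (7) may occur more widely, wherever a soft edge absorbs a steady stream of outliers with sine statistics.

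---

**References**

[1] K. A. Muttalib, Y. Chen, M. E. H. Ismail, and V. N. Nicopoulos, Phys. Rev. Lett. **71**, 471 (1993).

[2] C. M. Canali, M. Wallin, and V. E. Kravtsov, Phys. Rev. B **51**, 2831 (1995); T. Claeys, I. Krasovsky, and O. Minakov, Commun. Math. Phys. **402**, 833 (2023).

[3] V. E. Kravtsov and K. A. Muttalib, Phys. Rev. Lett. **79**, 1913 (1997).

[4] E. Kanzieper, *Parametric level statistics in random matrix theory: Exact solution*, arXiv:cond-mat/9904043.

[5] T. Claeys, A. B. J. Kuijlaars, and D. Wang, arXiv:1505.00610.

[6] T. Claeys and A. Doeraene, arXiv:1601.00511; T. Claeys, A. B. J. Kuijlaars, K. Liechty, and D. Wang, Commun. Math. Phys. **362**, 1 (2018).

[7] K. A. Muttalib, Y. Chen, and M. E. H. Ismail, arXiv:cond-mat/0112386, Sec. 3.2.

[8] M. Capitaine and S. Péché, arXiv:1402.2262; T. Claeys, T. Neuschel, and M. Venker, arXiv:1712.08432; M. Rahman, arXiv:2604.03206.

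[9] T. Assiotis and F. Li, arXiv:2609.26386.

[10] J. Baik, G. Ben Arous, and S. Péché, Ann. Probab. **33**, 1643 (2005).

[11] A. Borodin and S. Péché, J. Stat. Phys. **132**, 275 (2008); M. Adler, P. L. Ferrari, and P. van Moerbeke, arXiv:0811.1863; E. Dimitrov, arXiv:2408.08445.

[12] P. Lloyd, J. Phys. C **2**, 1717 (1969). For the invariant Cauchy ensemble, see P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[13] B. Eynard and M. L. Mehta, J. Phys. A **31**, 4449 (1998).

[14] G. Szegő, *Orthogonal Polynomials* (American Mathematical Society, Providence, 1975). For the associated spaces, see L. de Branges, *Hilbert Spaces of Entire Functions* (Prentice-Hall, Englewood Cliffs, 1968).

[15] K. Johansson, Commun. Math. Phys. **215**, 683 (2001).

[16] A. Okounkov, Int. Math. Res. Not. **2002**, 933; K. Johansson, Commun. Math. Phys. **242**, 277 (2003).
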